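# Five Transitions Identify the Causal Graph of Individualized State-Transition Processes under Arbitrary Latent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualized reinforcement learning concerns populations whose members follow different state-transition processes because of a latent, time-invariant factor. Existing guarantees for short trajectories restrict this factor: it takes few values, enters linearly, or satisfies a rank condition. We show that the causal structure can be recovered with no such restriction. If the transition densities are positive and continuous and there are no instantaneous effects, five transitions per individual determine every edge among states and actions. They also determine which variables the latent factor acts on, under a necessary and sufficient condition that always holds on compact state spaces. Four transitions are not enough. For $n$ discrete variables with bounded degree, $O(\log n)$ individuals suffice, and the graph is found in polynomial time. Detecting instantaneous effects is harder: it requires $\Theta(S)$ transitions in the worst case on $S$ states, so no fixed length suffices.

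## 1 Introduction

In individualized reinforcement learning (RL), an agent interacts with many people who respond differently to the same action. Patients differ in physiology, and students differ in how they learn. Sun et al. [1] model these differences by a latent factor $\kappa$ that is constant over an individual's trajectory and influences every transition. Typically there are many individuals and few observations of each.

To adapt to a newcomer, an agent should know which variables influence which, and which of these influences vary between people. Pooled data can mislead on both points. A factor that shifts two unrelated variables makes each predict the other. A real effect that is positive for some people and negative for others may average to zero.

The usual remedy is to identify $\kappa$ first. Sun et al. consider finitely many groups, and also a post-nonlinear model whose structure is read from covariance ranks. They leave open nonparametric continuous factors and instantaneous effects.

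This remedy needs restrictions on $\kappa$. A mixture of $G$ components can require $2G-1$ observations known to share a component [2]. When group labels are hidden, those observations must come from one trajectory. So no fixed length identifies an unrestricted factor. Can the causal structure be identified even though the factor cannot?

We show that it can. The contributions are as follows.

- **An exact trajectory length.** Five transitions identify the parents of every variable, and four do not (Theorems 4.1 and 4.3). The factor may be infinite-dimensional. We assume no faithfulness, genericity, rank condition or functional form. The behavior policy may also depend on $\kappa$ (Proposition 4.1).
- **The targets of the latent factor.** Under a common behavior policy, the same data identify which mechanisms are individual-specific and determine all the others. We characterize the only exception (Theorem 4.2).
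- **Instantaneous effects.** The length needed to detect them is linear in the number of states in the worst case (Theorem 4.4).
- **Estimation.** A sparse graph on $n$ variables, including its latent edges, can be learned from $O(\log n)$ trajectories of five transitions (Theorem 5.1).

## 2 Related Work

**Latent State-Transition Processes.** Mixtures of Markov processes are identified from a few periods under rank or injectivity conditions [3, 4, 5, 6]. Under separation, they can be clustered from trajectories longer than the mixing time [7]. Browning and Carro [8] study how many types a binary panel can identify. These results recover the mixture itself. Ours apply whether or not it is identifiable.

**Causal Discovery in Heterogeneous Populations.** Conditioning on an index of the individual removes confounding by $\kappa$, but needs many observations of each individual [9, 10]. For example, the consistency theorem of Günther et al. [10] lets the trajectory length tend to infinity. Mazaheri et al. [11] identify a static graph generically, up to Markov equivalence, when the confounder has a known finite number of classes. Guo et al. [12] need only a few exchangeable observations per environment, but require different mechanisms to vary independently. Here the mechanisms may be arbitrarily dependent.

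**Origins of the Methods.** Comparing rearranged paths to cancel individual effects goes back to fixed-effects logit models [13, 14] and Markov exchangeability [15]. In those logit models, the effect of interest is common to all individuals. Certifying an equation through the mean of its square is also classical, in independence testing [16] and in the theory of moments. Vandermeulen and Scott [2] prove related determinacy results for grouped samples. Our neighborhood search follows Bresler et al. [17]. The counterexamples use Doob's $h$-transform and Gaussian quadrature [18].

The difficulty specific to trajectories is that a transition cannot be repeated at will. The process must first return to its starting state, and the probability of doing so depends on both $\kappa$ and the outcome just observed. Only some polynomials in an individual's mechanisms therefore have observable means. Theorem 4.4 shows that this obstruction is real.

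## 3 Problem Formulation

There are $n$ observed variables. Variable $i$ takes values in a separable metric space $\mathcal X_i$ with a $\sigma$-finite reference measure of full support. Finite sets, intervals and Euclidean spaces are examples. Let $\mathcal X=\prod_i\mathcal X_i$.

**Definition 3.1 (Population).** A population consists of a random factor $\kappa$, with values in an arbitrary measurable space, an initial density $\nu_\kappa(x)$, and a transition density $K_\kappa(x,y)$. Both densities are measurable in $\kappa$. Given $\kappa$, the trajectory $X_0,X_1,\dots$ is the corresponding Markov chain.

We suppress $\kappa$ and treat $\nu$ and $K$ as random functions. The observed density of $T$ transitions is

$$
p(x_0,\dots,x_T)=\mathbb E\Big[\nu(x_0)\prod_{t=1}^T K(x_{t-1},x_t)\Big].\tag{1}
$$

The *mechanism* $k_i(x,\cdot)$ is the density of $X_{t+1,i}$ given $X_t=x$ and $\kappa$.

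**Data Generation Process.** The definition covers the individualized decision process of [1],

$$
s_{t+1}=f(s_t,a_t,\kappa,\epsilon_{t+1}).
$$

Suppose the behavior policy is common to all individuals and has a positive density. It is then the observed conditional law of the action given the history. Reweighting gives the trajectory law in which all action coordinates are drawn independently from fixed positive densities. We take $X_t=(s_t,a_t)$, appending an independent final action. Actions thus become variables without parents. A reward can be included as another variable.

**Definition 3.2 (Causal Graph).** The graph contains $j\to i$ if, with positive probability, $k_i(x,\cdot)$ depends on $x_j$. Self-edges are allowed. Mechanism $i$ is *shared* if $k_i=c$ almost surely for a nonrandom function $c$. Otherwise the graph contains $\kappa\to i$.

**Objectives.** We seek the graph and the shared mechanisms from (1), with $T$ as small as possible. Individuals need not have the same edges. An edge is absent from the graph exactly when it is absent for almost everyone.

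## 4 Identifiability Analysis

Proofs and a discussion of the assumptions are in Appendices A and B.

**Definition 4.1 (Observational Equivalence).** Two populations on $\mathcal X$ are *$T$-equivalent* if they give the same law of $(X_0,\dots,X_T)$. Their latent spaces may differ.

**Assumption 4.1 (Overlap and Continuity).** For every $\kappa$, the densities $\nu$ and $K$ are positive and continuous. The functions (1) are finite and continuous.

**Assumption 4.2 (No Instantaneous Links at $i$).** For every $\kappa$, the mechanism $k_i$ is continuous and

$$
K(x,y)=k_i(x,y_i)\,w(x,y_{-i}),\tag{2}
$$

where $w(x,\cdot)$ is a probability density.

Assumption 4.2 holds at every $i$ when the variables have independent noise terms. Imposed at a single $i$, it permits instantaneous effects among the other variables.

**Observed Parents.** The first result concerns the edges among states and actions.

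**Theorem 4.1.** *Let two $5$-equivalent populations satisfy Assumption 4.1 and Assumption 4.2 at $i$. Then $i$ has the same observed parents in both.*

To see the idea, take states $1$ and $2$ that differ only in a variable $j\ne i$. Let $1^*$ and $2^*$ be these states with variable $i$ changed from its common value $u$ to $v$. Put $\rho_b=k_i(b,v)/k_i(b,u)$ for $b=1,2$. Then

$$
p(1,1^*,2,2,1,2^*)-2p(1,1^*,2,1,2,2^*)+p(1,1,2,1^*,2,2^*)
=\mathbb E\big[W(\rho_1-\rho_2)^2\big]
$$

for a positive weight $W$. The left side is observable. It vanishes exactly when changing variable $j$ leaves these odds unchanged for almost every individual. Effects of opposite sign cannot cancel.

The argument also applies when actions were chosen by someone who knew $\kappa$.

**Proposition 4.1.** *Theorem 4.1 remains true when actions follow a positive continuous policy $\pi_\kappa(a\mid s)$. Here the data are $(s_0,a_0,\dots,a_4,s_5)$, their density is finite and continuous, and the conditions on $K$ are imposed on $P_\kappa(s'\mid s,a)$.*

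**The Latent Parent.** Deciding whether $\kappa\to i$ involves one further obstruction.

**Definition 4.2 (Conserved Quantity).** A conserved quantity of a shared mechanism $c$ for variable $i$ is a bounded, measurable, nonconstant function $g$ on $\mathcal X_i$ such that

$$
\int c(x,v)g(v)\,dv=g(x_i)\qquad\text{for every }x\in\mathcal X.
$$

No such function exists if $\mathcal X_i$ is finite or compact, or if $c$ is a stable autoregression (Appendix A.1).

**Theorem 4.2.** *Work within the class of populations satisfying Assumption 4.1 and Assumption 4.2 at $i$. Suppose that in one of them, mechanism $i$ is shared and equals $c$.*

1. *If $c$ has no conserved quantity, then $k_i=c$ almost surely in every $5$-equivalent population.*
2. *If $c$ has a conserved quantity, then some population with the edge $\kappa\to i$ is $T$-equivalent to the given one for every $T$.*

Thus, on a compact state space without instantaneous effects, five transitions identify the whole graph and every shared mechanism.

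**Necessity of Five Transitions.** The length cannot be reduced, even with two variables.

**Theorem 4.3.** *There are two $4$-equivalent populations on a binary variable $U$ and a ternary variable $V$ such that exactly one has the edge $U\to V$. Both have finitely many groups and satisfy Assumptions 4.1 and 4.2 at both variables.*

**Instantaneous Effects.** No fixed trajectory length can verify Assumption 4.2.

**Theorem 4.4.** *Consider populations that satisfy Assumption 4.1 on a finite space with $S$ states.*

1. *For every $T\ge1$ there are two $T$-equivalent populations on two variables, with $S=2T+6$ and a scalar factor, with the following property. The two next-state variables are independent given the current state for every individual of the first population. They are dependent for every individual of the second.*
2. *The law of $12S$ transitions determines whether any specified conditional independence among next-state variables, given the current state, holds for almost every individual.*

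## 5 Estimation and Policy Learning Framework

### 5.1 Graph Estimation

The paths above repeat entire states, which is exponentially unlikely when $n$ is large. In a sparse graph, it is enough to repeat a small neighborhood.

Say that $j\to i$ has *strength at least* $\gamma$ if

$$
\mathbb E\big(k_i(x,v)-k_i(x',v)\big)^2\ge\gamma^2
$$

for some $v$ and some $x,x'$ differing only at $j$. Say that $\kappa\to i$ has strength at least $\gamma$ if $\operatorname{Var}k_i(x,v)\ge\gamma^2$ for some $x,v$. A strong edge may have average effect zero.

**Theorem 5.1.** *Let $n\ge2$, and let Assumptions 4.1 and 4.2 hold at all variables. Suppose that:*

- *each variable has at most $q$ values, $d$ observed parents and $d$ children;*
- *for every individual, $k_i\ge\alpha$, and each assignment to a set $B$ of variables has initial probability at least $\alpha^{|B|}$;*
- *every edge has strength at least $\gamma\in(0,1]$.*

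*There is a constant $C=C(d,q,\alpha)$ and an algorithm, given these parameters, with the following guarantee. For $0<\delta<1/2$, from five transitions of each of*

$$
M\ge C\gamma^{-8}\log(n/\delta)
$$

*independent individuals, it recovers the whole graph with probability at least $1-\delta$. It runs in time $CMn^{O(d^2)}$. For the observed edges alone, $\gamma^{-4}$ can replace $\gamma^{-8}$.*

The factor may act on all $n$ variables. Appendix C gives the algorithm and proof.

The order $\log n$ is optimal. Let each binary variable be a noisy copy of one parent, assigned by an unknown permutation. There are $n!$ graphs and each trajectory carries at most $6n$ bits, so Fano's inequality gives $M=\Omega(\log n)$.

### 5.2 Policy Learning

As in factored approaches to transfer [19], the graph tells the agent what needs adapting.

**Corollary 5.1.** *Let the state and action spaces be finite, and let Assumptions 4.1 and 4.2 hold at all variables. Suppose the reward is a known function of a set of variables. Let $\mathcal A$ consist of that set and its observed ancestors. Then five transitions identify $\mathcal A$, and for every finite horizon:*

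1. *Almost every individual has an optimal policy that reads only variables in $\mathcal A$.*
2. *The only mechanisms that remain to be learned for a newcomer are those of the children of $\kappa$ in $\mathcal A$. If there are none, one identified policy is optimal for almost everyone.*

*Proof.* Theorems 4.1 and 4.2 identify the graph and the shared mechanisms. Since $\mathcal A$ is closed under taking parents, its variables form a decision process on their own. By backward induction, the optimal action values depend only on these variables and their mechanisms. ∎

## 6 Conclusion and Limitations

Five transitions identify the time-delayed causal structure under arbitrary individual heterogeneity, and four do not. Detecting instantaneous effects can require a length proportional to the number of states.

The results have four limitations.

1. They do not recover $\kappa$ or its distribution, which is impossible at this generality.
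2. Positivity excludes deterministic and irreversible dynamics.
3. Identifying the latent edges uses a common behavior policy.
4. The finite-sample guarantee is for discrete variables, and its constant is exponential in $d^2$. We give no rates for continuous states and report no experiments.

## A Identifiability Theory

### A.1 Discussion of Assumptions

**Continuity.** The functions (1) are continuous whenever $\nu$ and $K$ are continuous and locally bounded uniformly in $\kappa$. On finite spaces, Assumption 4.1 is just positivity. Continuous densities that agree almost everywhere agree everywhere, because the reference measure has full support. So two $5$-equivalent populations have the same values of (1) for $T\le5$, including on paths that repeat a state.

**Conserved quantities.** Let a bounded measurable $g$ satisfy the equation in Definition 4.2. It is continuous by Scheffé's lemma. If $\mathcal X_i$ is compact, apply the equation at a maximizer of $g$. Positivity of $c$ then forces $g$ to be constant.

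More generally, suppose that for one value $z$ of the other variables, the kernel $c((u,z),v)$ has an invariant probability law $\mu$. Expanding the square gives

$$
\iint (g(u)-g(v))^2\,c((u,z),v)\,dv\,\mu(du)=0,
$$

so $g$ is again constant. This covers stable autoregressions. An explosive Gaussian autoregression with coefficient $2$ does have a conserved quantity, namely the probability of escaping to $+\infty$.

### A.2 Necessary Lemmas

Fix states $x,x'$ that differ only in variable $j$. Fix a nonrandom positive continuous function $\lambda$ on $\mathcal X_i$, and put

$$
R(u)=\frac{k_i(x,u)}{\lambda(u)\,k_i(x',u)}.
$$

Write $1=x$, $2=x'$ and $K_{ab}=K(a,b)$. Fix $v\in\mathcal X_i$.

If $j\ne i$, let $1^*,2^*$ be the states $1,2$ with variable $i$ set to $v$. With $\ell=\lambda(v)/\lambda(x_i)$, define

$$
D=p(1,1^*,2,2,1,2^*)-2\ell\,p(1,1^*,2,1,2,2^*)+\ell^2p(1,1,2,1^*,2,2^*).
$$

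If $j=i$, let $3$ be the state $x$ with variable $i$ set to $v$. Let $\lambda_1,\lambda_2,\lambda_3$ be the values of $\lambda$ at $x_i,x_i',v$. Omitting commas in paths, define

$$
D'=\frac{p(111222)}{\lambda_1^2}-\frac{2p(112122)}{\lambda_1\lambda_2}+\frac{p(121212)}{\lambda_2^2},
$$

$$
D''=\frac{p(221313)}{\lambda_3^2}-\frac{p(212313)}{\lambda_2\lambda_3}-\frac{p(223113)}{\lambda_1\lambda_3}+\frac{p(231123)}{\lambda_1\lambda_2}.
$$

**Lemma A.1 (Path Identities).** *Suppose (1) and (2) hold with positive functions $\nu,k_i,w$, which need not integrate to one. Then*

$$
\begin{aligned}
D&=\mathbb E\big[W\,(R(v)-R(x_i))^2\big],\\
D'&=\mathbb E\big[W'(R(x_i)-R(x_i'))^2\big],\\
D''&=\mathbb E\big[W''(R(v)-R(x_i))(R(v)-R(x_i'))\big].
\end{aligned}
$$

*Each weight is a product of a bounded number of values of $\nu,k_i,w,\lambda$ and their reciprocals. In particular, it is positive.*

*Proof.* Suppose $j\ne i$, and put $\rho_a=k_i(a,v)/k_i(a,x_i)$. By (2), $K(a,b^*)=K_{ab}\rho_a$ for $a,b\in\{1,2\}$. Let

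$$
W_0=\nu(1)K_{11}K_{12}K_{21}K_{22}K(1^*,2).
$$

Given $\kappa$, the three paths in $D$ have weights $W_0\rho_1^2$, $W_0\rho_1\rho_2$ and $W_0\rho_2^2$. Hence $D=\mathbb E[W_0(\rho_1-\ell\rho_2)^2]$. The first identity follows from

$$
\rho_1-\ell\rho_2=\frac{\lambda(v)k_i(x',v)}{k_i(x,x_i)}\big(R(v)-R(x_i)\big).
$$

Suppose $j=i$, and put $r_b=K_{1b}/(\lambda_bK_{2b})$. The states $1,2,3$ agree outside $i$. So $(r_1,r_2,r_3)=\omega\,(R(x_i),R(x_i'),R(v))$, where $\omega=w(x,x_{-i})/w(x',x_{-i})$. Expanding term by term gives

$$
\begin{aligned}
D'&=\mathbb E\big[\nu(1)K_{12}K_{21}^2K_{22}^2\,(r_1-r_2)^2\big],\\
D''&=\mathbb E\big[\nu(2)K_{31}K_{21}K_{22}K_{23}^2\,(r_3-r_1)(r_3-r_2)\big].
\end{aligned}
$$

In $D''$, the four paths correspond in order to $r_3^2$, $r_2r_3$, $r_1r_3$ and $r_1r_2$. ∎

**Lemma A.2 (Transfer).** *Under the hypotheses of Theorem 4.1, if $R$ is almost surely a constant function in one population, the same holds in the other. The constant may depend on $\kappa$.*

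*Proof.* The statistics vanish in the first population, hence also in the second. If $j\ne i$, then $D=0$ gives $R(v)=R(x_i)$ almost surely.

If $j=i$, then $D'=0$ gives $R(x_i)=R(x_i')$ almost surely. The integrand of $D''$ is therefore a weighted square, and $D''=0$ gives $R(v)=R(x_i)$ almost surely.

In both cases, let $v$ range over a countable dense set and use continuity. ∎

### A.3 Proof of Theorem 4.1 and Proposition 4.1

**Theorem 4.1.** Suppose $j\to i$ is absent in the first population. Apply Lemma A.2 with $\lambda\equiv1$. In the second population, $k_i(x,\cdot)$ and $k_i(x',\cdot)$ are almost surely proportional. They are probability densities, so they are equal.

By separability and continuity, this holds almost surely for all pairs $x,x'$ differing only at $j$. So $j\to i$ is absent in the second population too. Exchanging the populations completes the proof. ∎

**Proposition 4.1.** Put $K_a(s,y)=\pi_\kappa(a\mid s)P_\kappa(y\mid s,a)$. This has the form (2) with an unnormalized $w$. For a state parent, hold the action at $a$ and apply Lemma A.1 to $K_a$. The argument above then applies.

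For an action parent, let $a,a'$ differ in one coordinate. Let $s^*$ be $s$ with variable $i$ set to $v$. Put

$$
\rho=\frac{k_i((s,a),v)}{k_i((s,a),s_i)},\qquad
\rho'=\frac{k_i((s,a'),v)}{k_i((s,a'),s_i)}.
$$

Consider the state path $(s,s,s,s^*,s,s^*)$ with the action sequences

$$
(a',a',a,a,a),\qquad(a',a,a,a,a'),\qquad(a,a,a',a,a').
$$

Their weights are $W\rho^2$, $W\rho\rho'$ and $W\rho'^2$, where $W=\nu(s)K_a(s,s)^2K_{a'}(s,s)^2K_a(s^*,s)>0$. So the data determine $\mathbb E[W(\rho-\rho')^2]$. By continuity and normalization, this vanishes for all $s,v,a,a'$ exactly when that action coordinate is not a parent of $i$. ∎

### A.4 Proof of Theorem 4.2

**Part 1.** Expectations refer to the second population unless stated otherwise. Define

$$
h_x(v)=k_i(x,v)/c(x,v).
$$

Fix a state $o$, and write $h=h_o$ and $Z(x)=\int c(x,v)h(v)\,dv$. We must show that $h_x\equiv1$ almost surely.

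*Step 1: the functions $h_x$ are proportional.* Let $x,x'$ differ in one variable, and take $\lambda=c(x,\cdot)/c(x',\cdot)$. In the first population, $R\equiv1$. By Lemma A.2, $h_x/h_{x'}$ is almost surely constant in the second.

Any state can be reached from $o$ by changing one variable at a time. By separability and continuity, almost surely every $h_x$ is proportional to $h$. Since $k_i(x,\cdot)$ integrates to one, we get $0<Z(x)<\infty$ and

$$
h_x=h/Z(x).\tag{3}
$$

*Step 2: $h(x_i)=Z(x)$.* Fix $x$ and put $W=\nu(o)w(o,x_{-i})$. By (2) and Tonelli's theorem,

$$
\begin{aligned}
\frac{p(o,(v,x_{-i}))}{c(o,v)}&=\mathbb E[Wh(v)],\\
\frac{\int p(o,x,(x_i,y_{-i}))\,dy_{-i}}{c(o,x_i)\,c(x,x_i)}&=\mathbb E[Wh(x_i)h_x(x_i)].
\end{aligned}\tag{4}
$$

In the first population, both left sides equal the mean of $W$ in that population. This is a finite number $m$ that does not depend on $v$. By equivalence, both right sides equal $m$.

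Integrating the first line against $c(x,v)\,dv$ gives $\mathbb E[WZ(x)]=m$ as well. Hence

$$
\Delta(o,x):=\mathbb E\big[W\{h(x_i)h_x(x_i)-2h(x_i)+Z(x)\}\big]=m-2m+m=0.\tag{5}
$$

By (3), the expression in braces equals $(h(x_i)-Z(x))^2/Z(x)$. So for every $x$, we have $h(x_i)=Z(x)$ almost surely.

*Step 3: $h$ is constant.* Let $W_o=\nu(o)w(o,o_{-i})$. For an event $E$ determined by $\kappa$, put

$$
g(v)=\mathbb E[W_o\,h(v)\mathbf 1_E].
$$

The first line of (4) shows that $g$ is bounded. By Step 2, for every $x$,

$$
\int c(x,v)g(v)\,dv=\mathbb E[W_oZ(x)\mathbf 1_E]=g(x_i).
$$

There is no conserved quantity, so $g$ is constant. Taking $E=\{h(u)>h(v)\}$ shows that this event has probability zero for all $u,v$. By separability and continuity, $h$ is almost surely constant. Then (3) gives $h_x\equiv1$.

**Part 2.** Rescale a conserved quantity affinely so that $1/3\le g\le2/3$. It is continuous by Appendix A.1. Put $g_1=g$ and $g_2=1-g$.

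Enlarge the factor by a label $b\in\{1,2\}$. Given $\kappa$, draw $b$ with probability $m_b=\int\nu(x)g_b(x_i)\,dx$. Define

$$
\nu^{(b)}(x)=\frac{\nu(x)g_b(x_i)}{m_b},\qquad
k_i^{(b)}(x,v)=\frac{c(x,v)g_b(v)}{g_b(x_i)},
$$

and keep $w$ unchanged. These are positive continuous probability densities.

Along a path, the ratios telescope. Label $b$ therefore contributes the original path weight multiplied by $g_b(x_{T,i})$. Since $g_1+g_2=1$, all trajectory laws are unchanged. The two mechanisms differ because $g$ is nonconstant, and each has probability at least $1/3$. So $\kappa\to i$ is present. ∎

## B Further Discussion on Trajectory Length

### B.1 Proof of Theorem 4.3

**A family of individuals.** Let $U\in\{1,2\}$ and $V\in\{0,+,-\}$, with no actions. The next values $U',V'$ are independent given the current state, with these probabilities:

| Current state | $U'=1$ | $V'=0$ | $V'=\pm$ |
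|---|---|---|---|
| $x=(1,0)$ | $a$ | $1/3$ | $(1\pm\theta_1)/3$ |
| $x'=(2,0)$ | $b$ | $1/3$ | $(1\pm\theta_2)/3$ |
| $(1,+)$ or $(1,-)$ | $e$ | $1/3$ | $1/3$ |
| $(2,+)$ or $(2,-)$ | $f$ | $1/3$ | $1/3$ |

Let $\Omega$ be the compact parameter set with $a,b,e,f\in[1/4,3/4]$, with $\theta_1,\theta_2\in[-1/2,1/2]$, and with any initial law whose entries are at least $1/12$. An individual lacks the edge $U\to V$ exactly on $\Omega_0=\{\theta_1=\theta_2\}$.

**Reduction to a polynomial statement.** Let $\mathcal C$ be the convex hull of the four-transition laws of individuals in $\Omega$. Let $P_0$ be the law of the population that is uniform on $\Omega_0$.

It suffices to show that $P_0$ lies in the relative interior of $\mathcal C$. Indeed, let $P_1$ be the law of an individual outside $\Omega_0$. Then $P_0=\varepsilon P_1+(1-\varepsilon)P_2$ for some $\varepsilon>0$ and $P_2\in\mathcal C$. This is a population with the edge. By Carathéodory's theorem, both populations can be taken to have finitely many groups.

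Suppose instead that $P_0$ is not in the relative interior. A supporting hyperplane gives a linear combination $F$ of path probabilities that is nonnegative on $\Omega$, is not identically zero there, and has mean zero on $\Omega_0$. A constant term can be absorbed because path probabilities sum to one. By continuity, $F$ vanishes on $\Omega_0$.

A parameter $\theta_u$ occurs only in a step from $V=0$ to $V\ne0$. Two such steps cannot be consecutive, so $F$ has total degree at most two in $(\theta_1,\theta_2)$. It is nonnegative on the square and zero on its diagonal. Therefore

$$
F=A\,(\theta_1-\theta_2)^2,
$$

where $A$ does not involve $\theta$.

Write $F=\sum_s\nu(s)F_s$, grouping paths by initial state. The allowed initial laws span $\mathbb R^6$. So in each $F_s$, the coefficients of $\theta_1^2$ and $\theta_2^2$ are the same polynomial $A_s(a,b,e,f)$, and $A=\sum_s\nu(s)A_s$. We show that every $A_s$ is zero, which is a contradiction.

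**Comparing coefficients.** Let $t_s$ be the probability of $U'=1$ from $s$. The symbols $y,y'$ denote states with $V\ne0$, and $L_1,\dots,L_6$ denote affine functions.

If $s\ne x'$, only paths $(s,x',y,x',y')$ contribute to $\theta_2^2$. Hence

$$
A_s=(1-t_s)\big[b(1-e)L_1(b)+(1-b)(1-f)L_2(b)\big].\tag{6}
$$

If $s\ne x$, only paths $(s,x,y,x,y')$ contribute to $\theta_1^2$. Hence

$$
A_s=t_s\big[ae\,L_3(a)+(1-a)f\,L_4(a)\big].\tag{7}
$$

*Case $s\notin\{x,x'\}$.* Here $t_s\in\{e,f\}$, so (6) does not involve $a$. By (7), both $aL_3(a)$ and $(1-a)L_4(a)$ are constant. Each has a root, so both vanish, and $A_s=0$.

*Case $s=x$.* The paths contributing to $\theta_1^2$ have the forms

$$
(x,y,x,y',z),\qquad(x,y,z,x,y'),\qquad(x,x,y,x,y'),
$$

with $z$ arbitrary. Each contains a step into $x$, which supplies a factor $a$, $b$, $e$ or $f$. So the polynomial $A_x$ vanishes at the origin.

The parameter $b$ occurs only in the second form with $z=x'$, and then only once. Thus $A_x$ is affine in $b$, and its coefficient of $b$ is

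$$
a(1-e)L_5(a)+(1-a)(1-f)L_6(a).\tag{8}
$$

Now use (6) with $t_x=a$. The absence of a $b^2$ term forces $L_1$ and $L_2$ to be constants. Vanishing at the origin gives $L_2=0$. The coefficient of $b$ in (6) is then $(1-a)(1-e)L_1$. Comparing with (8) at $a=e=0$ and $f=1$ gives $L_1=0$. So $A_x=0$.

*Case $s=x'$.* Exchanging the labels of $U$ preserves the family and reduces this to the previous case. ∎

### B.2 Proof of Theorem 4.4

**Part 1.** Let $N=T+2$ and $\mathcal X=\{0,\dots,N\}\times\{-1,1\}$. For a small $\beta>0$, the factor is $\theta\in[1-\beta,1+\beta]$. Put

$$
\Theta_m=\Big\{1+\beta\cos\frac{(2l-1)\pi}{2m}:1\le l\le m\Big\},\qquad
Q(\theta)=\prod_{\vartheta\in\Theta_N}(\theta-\vartheta).
$$

Gauss–Chebyshev quadrature [18] states that for every polynomial $P$ of degree at most $2m-1$, the average of $P$ over $\Theta_m$ is $\pi^{-1}\int_0^\pi P(1+\beta\cos\varphi)\,d\varphi$. So the uniform laws on $\Theta_N$ and $\Theta_{N+1}$ have equal moments through degree $2N-1$. The two sets are disjoint, because $(2l-1)(N+1)=(2l'-1)N$ is impossible by parity.

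Define

$$
h_\theta(j,z)=\theta^j+z\,Q(\theta)\mathbf 1\{j=N\},
$$

a polynomial in $\theta$ of degree at most $N$. For each state $x$, let $a(x)=h_1(x)/(N+1)$. The polynomial $h_\theta(x)-a(x)\sum_{j=0}^N\theta^j$ vanishes at $\theta=1$. Write it as $(\theta-1)\sum_{j=0}^Nb_j(x)\theta^j$, and set

$$
L_\theta(x,j)=a(x)+(\theta-1)b_j(x).
$$

Then $\sum_jL_\theta(x,j)\theta^j=h_\theta(x)$.

As $\beta\to0$, the coefficients of $Q$, and hence the numbers $b_j(x)$, stay bounded. Also $|Q|\le(2\beta)^N$ on the interval. Thus $h_\theta\to1$ and $L_\theta\to1/(N+1)$ uniformly. Fix $\beta$ small enough that both are positive. Then

$$
K_\theta\big(x,(j,z)\big)=\frac{L_\theta(x,j)\,h_\theta(j,z)}{2h_\theta(x)}
$$

is a positive stochastic matrix. Take $\nu_\theta=K_\theta(o,\cdot)$ with $o=(0,1)$, and note that $h_\theta(o)=1$.

For a path $x_t=(j_t,z_t)$, put $x_{-1}=o$. Its probability telescopes to

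$$
2^{-(T+1)}\,h_\theta(x_T)\prod_{t=0}^TL_\theta(x_{t-1},j_t).
$$

This is a polynomial of degree at most $N+T+1=2N-1$. The populations uniform on $\Theta_N$ and on $\Theta_{N+1}$ are therefore $T$-equivalent.

On $\Theta_N$ we have $Q=0$, so the next $z$ is a fair coin independent of the next $j$. On $\Theta_{N+1}$, the conditional mean of the next $z$ is $Q(\theta)/\theta^N\ne0$ when the next $j$ equals $N$, and zero otherwise. The two variables are then dependent.

**Part 2.** Fix a state $o$. A *loop polynomial of length $m$* is a linear combination of products of $K$ along closed walks at $o$ with at most $m$ steps. Lengths add under multiplication, by concatenating walks. If $P$ has length $m$, the law of $m$ transitions determines $\mathbb E[\nu(o)P]$.

The matrix

$$
\Lambda(x,y)=K(o,x)\,(I-K)(x,y)\,K(y,o)
$$

has entries of length $3$. So $G_y=\operatorname{adj}(\Lambda)(y,o)$ has length $3(S-1)$.

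Since $K$ is positive and stochastic, $\operatorname{adj}(I-K)$ is a nonzero multiple of $\mathbf 1\mu^\top$, where $\mu>0$ is the stationary law. The product rule for adjugates gives $G_y=\zeta/K(y,o)$, where $\zeta\ne0$ does not depend on $y$. Hence

$$
\widetilde K(x,y):=K(o,x)K(x,y)K(y,o)\,G_y=\zeta K(o,x)\,K(x,y)
$$

has length $3S$. Each row of $\widetilde K$ is a nonzero multiple of the corresponding row of $K$.

A conditional independence under $K(x,\cdot)$ is equivalent to finitely many homogeneous quadratic equations $H(K(x,\cdot))=0$. Each holds almost surely exactly when

$$
\mathbb E\big[\nu(o)\,H(\widetilde K(x,\cdot))^2\big]=0.
$$

This expectation is determined by $12S$ transitions. ∎

## C Estimation Framework Details

We prove Theorem 5.1. Constants in $O(\cdot)$, and the positive constants $\eta_1,\eta_2,\eta$, depend only on $d,q,\alpha$.

### C.1 Localization

For $J=\{i,j\}$, possibly with $i=j$, let $F_J$ consist of $J$ and its children. Let $B_J$ consist of $F_J$ and its observed parents. Then

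$$
|B_J|\le r:=2(d+1)^2.
$$

Write $p^B$ for the path probabilities of the variables in $B$.

**Lemma C.1.** *Let $B\supseteq B_J$ with $|B|\le2r$, and let $\alpha\le\lambda\le1/\alpha$. Then Lemma A.1 holds with $p^B$ in place of $p$. Its weights are bounded above and below by positive constants.*

*Proof.* The paths $z_0,\dots,z_5$ in any one statistic hold $B\setminus J$ at fixed values. Given $\kappa$, the probability of such a path is a sum over the values of the variables outside $B$.

The mechanisms of variables in $F_J$ involve only coordinates in $B$, so they factor out of the sum. The remaining mechanisms involve no coordinate in $J$. The probability is therefore

$$
\widetilde\nu(z_0)\prod_{t=1}^5\prod_{l\in F_J}k_l(z_{t-1},z_{t,l}),
$$

where $\widetilde\nu(z_0)$ does not depend on the values of $J$ after time zero. This has the form required by Lemma A.1.

The path probability lies in $[\alpha^{6|B|},1]$, and each mechanism lies in $[\alpha,1]$. This bounds $\widetilde\nu$, and hence the weights, above and below. ∎

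Fix $x,x'$ and $\lambda$, and suppose the localized statistics have absolute value at most $\varepsilon$ for every $v$. Then

$$
\mathbb E\max_{u,v}\big(R(u)-R(v)\big)^2=O(\varepsilon).\tag{9}
$$

For $j\ne i$, this follows directly from $D$. For $j=i$, combine $D'$ and $D''$ using

$$
(R(v)-R(x_i))^2\le2(R(v)-R(x_i))(R(v)-R(x_i'))+(R(x_i)-R(x_i'))^2.
$$

### C.2 Observed Edges

For $B\supseteq\{i,j\}$, let $S_{ji}(B)$ be the largest absolute value of the localized statistics with $\lambda\equiv1$. The maximum is over $v$ and over assignments $x,x'$ to $B$ that differ only at $j$.

Suppose $B\supseteq B_J$ and $|B|\le2r$. If $j\to i$ is absent, then $S_{ji}(B)=0$.

If the edge is present, note that $1=\sum_vk_i(x',v)R(v)$ is an average of $R$. So (9) gives

$$
\mathbb E\big(k_i(x,v)-k_i(x',v)\big)^2=O(S_{ji}(B)).
$$

The strength assumption then implies $S_{ji}(B)\ge\eta_1\gamma^2$.

**First stage.** Compute $\widehat S_{ji}(B)$ from empirical frequencies. Declare $j\to i$ absent exactly when there is a set $B_0\supseteq\{i,j\}$ with $|B_0|\le r$ such that

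$$
\widehat S_{ji}(B)<\eta_1\gamma^2/2\qquad\text{for every }B\supseteq B_0\text{ with }|B|\le2r.
$$

This rule is correct whenever all estimation errors are smaller than $\eta_1\gamma^2/2$. If the edge is absent, $B_0=B_J$ passes. If it is present, every $B_0$ fails at $B=B_0\cup B_J$.

### C.3 Latent Edges

The first stage determines $B=B_{\{i\}}$. Define

$$
c(x,v)=\Pr(X_{1,i}=v\mid X_{0,B}=x).
$$

This is a weighted average of $k_i(x,v)$, so it lies in $[\alpha,1]$. Define $h_x$, $h=h_o$ and $Z$ from this $c$ as in Appendix A.4.

For assignments $o,x$ to $B$ that agree outside $i$, compute two kinds of statistic:

- if $x\ne o$, the localized $D'$ and $D''$ for the pair $(x,o)$, with $\lambda=c(x,\cdot)/c(o,\cdot)$ and all $v$;
- the quantity $\Delta(o,x)$ in (5), expressed through the left sides of (4) with $p^B$ in place of $p$.

The identities (4) remain valid because $B$ contains $i$ and its parents. Now $W$ is the conditional probability, given $\kappa$, that $X_{0,B}=o$ and $X_{1,B\setminus\{i\}}=o_{-i}$. It lies in $[\alpha^{2|B|},1]$.

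Let $S_i$ be the largest absolute value of all these statistics. If mechanism $i$ is shared, then $k_i=c$ and $S_i=0$.

Conversely, suppose $S_i=\varepsilon\le1$. Here $R=h_x/h$, and $1/Z(x)$ is the average of $R$ with weights $c(x,v)h(v)/Z(x)$. So (9) gives

$$
\mathbb E\big(h_x(v)-h(v)/Z(x)\big)^2=O(\varepsilon).
$$

For $x=o$ this holds trivially, since $Z(o)=1$. By Cauchy–Schwarz,

$$
\Delta(o,x)=\mathbb E\Big[W\frac{(h(x_i)-Z(x))^2}{Z(x)}\Big]+O(\sqrt\varepsilon).
$$

Summing over the at most $q$ values of $x_i$ yields

$$
\mathbb E\max_{x_i}\big(h(x_i)-Z(x)\big)^2=O(\sqrt\varepsilon).
$$

When $x_i$ maximizes $h$, we have $h(x_i)-Z(x)\ge\alpha(\max h-\min h)$. Also $\min h\le1\le\max h$, because $Z(o)=1$. Therefore, for every $o$ and $v$,

$$
\operatorname{Var}k_i(o,v)\le\mathbb E\big(h(v)-1\big)^2=O(\sqrt\varepsilon).
$$

So an edge $\kappa\to i$ forces $S_i\ge\eta_2\gamma^4$.

**Second stage.** Compute $\widehat S_i$ from empirical frequencies, including the empirical $c$. Declare $\kappa\to i$ exactly when $\widehat S_i\ge\eta_2\gamma^4/2$.

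### C.4 Sample Size and Running Time

All statistics are Lipschitz functions of the local path probabilities near their true values, because their denominators are bounded below. Both stages are therefore correct if every $p^B$ with $|B|\le2r$ is estimated within $\eta\gamma^4$, for a small enough $\eta$. Accuracy $\eta\gamma^2$ suffices for the first stage.

There are at most $(n+1)^{2r}q^{12r}$ such probabilities. Hoeffding's inequality and a union bound give the required accuracy with probability at least $1-\delta$ when $M\ge C\gamma^{-8}\log(n/\delta)$. For the first stage alone, $M\ge C\gamma^{-4}\log(n/\delta)$ suffices. Tabulating the frequencies and searching over $i,j,B_0,B$ takes time $CMn^{O(d^2)}$. ∎
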